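# Best Choices for Regularizers in Learning Theory: On the Price of Convexity in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learning algorithm receives a sample $\mathbf z=(x_i,y_i)_{i=1}^m$ of noisy values of an unknown function $f_\rho$ and must return a function close to $f_\rho$. Tikhonov's method returns a minimizer $f_{\gamma,\mathbf z}$ of

$$\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\,\Omega(f),\tag{1}$$

where $\Omega$ is convex. Cucker and Smale [**6**] take for $\Omega$ the squared norm of a reproducing kernel Hilbert space, bound the $\mathcal L^2_\rho$ error by a sample error plus an approximation error, and minimize this bound over $\gamma$. Two questions lie behind theirs. *What is the least error that any algorithm can guarantee?* And *how much is lost by insisting on* (1), *if both $\Omega$ and $\gamma$ are chosen as well as possible?* The difficulty is that (1) measures the fit at the sample points, while the error is measured in an unrelated norm.

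We study both questions for Gaussian noise: $\mathbf y=f_\rho[\mathbf x]+\sigma\xi$, where $f[\mathbf x]=(f(x_1),\dots,f(x_m))$ and $\xi$ is standard normal in $\mathbb R^m$. The points are arbitrary, $f_\rho$ lies in an arbitrary compact symmetric convex class $\mathcal H$, and the error is measured in an arbitrary continuous seminorm $\|\ \|$. Let $R^*$ be the least worst-case expected error over all estimators.

**Main Result.** *For a seminorm $p$ on $\mathbb R^m$ let*

$$E(p)=\mathbb E\,p(\sigma\xi)+\max_{f\in\mathcal H}\big(\|f\|-p(f[\mathbf x])\big).$$

(i) *For every $p$ there are a convex $\Omega$ and a $\gamma>0$ such that, for all $f_\rho\in\mathcal H$,*
$$\mathbb E\|f_{\gamma,\mathbf z}-f_\rho\|\le 2E(p).$$

(ii) *One has*
$$\tfrac12R^*\le\inf_pE(p)\le12(4+\log_2m)R^*.$$
*Hence some convex regularizer is within a factor $25(4+\log_2m)$ of the best of all estimators.*

(iii) *There is an absolute constant $c>0$ such that, for all large $m$ and any $m$ distinct points, there are $\mathcal H$ and $\|\ \|$ with $R^*>0$ for which every convex $\Omega$ and every $\gamma>0$ give a worst-case expected error of at least*
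$$c\,\frac{\ln m}{\ln\ln m}\,R^*.$$

So the price of convex regularization is $\ln m$, up to a factor $\ln\ln m$. For the $\mathcal L^2_\rho$ error, and for every Hilbert norm, the price in root mean square is $O(\sqrt{\ln m})$ (Corollary 1). The regularizer depends on $\mathcal H$, $p$, $\sigma$ and $\mathbf x$, but not on $\mathbf y$.

## 2. Regularizers and Error Norms

Let $X$ be a compact metric space and fix $\mathbf x\in X^m$. If the points are random, everything below holds conditionally on them. Let $\mathcal H\subset\mathcal C(X)$ be nonempty, compact and convex with $\mathcal H=-\mathcal H$, and let $\|\ \|$ be a continuous seminorm on $\mathcal C(X)$. We write $|\ |$ for the Euclidean norm and put

$$\Theta=\{f[\mathbf x]\mid f\in\mathcal H\}.$$

An *estimator* is a Borel map $T:\mathbb R^m\to\mathcal C(X)$. The *minimax error* is

$$R^*=\inf_T\sup_{f\in\mathcal H}\mathbb E\|T(f[\mathbf x]+\sigma\xi)-f\|.$$

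Replacing the mean by the root mean square defines $R_2^*\ge R^*$. A *convex regularizer* is a proper convex function $\Omega:\mathcal C(X)\to\mathbb R\cup\{+\infty\}$ for which (1) has a minimizer for every $\mathbf y$. Only the product $\gamma\Omega$ matters. Replacing $\mathcal H$ by $\mathcal H/\sigma$, we assume $\sigma=1$ in all proofs.

Let $\mathcal P$ be the set of maps $u=\nabla\Phi:\mathbb R^m\to\Theta$, where $\Phi$ is differentiable and both $\Phi$ and $\frac12|\cdot|^2-\Phi$ are convex.

**Theorem 1.** (i) *If $u\in\mathcal P$, then $u$ and $\mathrm{Id}-u$ are $1$-Lipschitz. There is a convex regularizer for which the minimizers of* (1), *with $\gamma=2/m$, are exactly the $f\in\mathcal H$ with $f[\mathbf x]=u(\mathbf y)$.*

(ii) *For any convex regularizer and any $\gamma>0$, the vector $f_{\gamma,\mathbf z}[\mathbf x]$ is a well-defined $1$-Lipschitz function of $\mathbf y$.*

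*Proof.* By Moreau's characterization of proximal maps [**14**], the two convexity conditions imply that $u(\mathbf y)$ is the unique minimizer of $\frac12|\mathbf y-v|^2+\psi(v)$ for some proper lower semicontinuous convex $\psi$, and that $u$ and $\mathrm{Id}-u$ are $1$-Lipschitz. Take $\Omega(f)=\psi(f[\mathbf x])$ on $\mathcal H$ and $+\infty$ elsewhere. Since $u(\mathbf y)\in\Theta$, this proves (i).

For (ii), let $v,v'$ be the vectors of values of minimizers for $\mathbf y,\mathbf y'$. Adding the two first-order conditions gives $\langle(\mathbf y-v)-(\mathbf y'-v'),v-v'\rangle\ge0$, so $|v-v'|\le|\mathbf y-\mathbf y'|$. □

The set $\mathcal P$ is convex and, by the Arzelà–Ascoli theorem, compact for locally uniform convergence.

We use Sion's minimax theorem [**18**] and the following facts about a standard normal vector $\xi$ in $\mathbb R^k$. See [**1**] for (G1) and (G2), [**19**] for (G3), and [**13**] for (G4).

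**(G1)** If $F$ is $\ell$-Lipschitz, then $\mathbb Ee^{t(F(\xi)-\mathbb EF(\xi))}\le e^{t^2\ell^2/2}$ for all $t$. Thus $F(\xi)$ has variance at most $\ell^2$ and exceeds its mean by more than $\ell\sqrt{2t}$ with probability at most $e^{-t}$. The maximum of $N$ such centered variables has mean at most $\ell\sqrt{2\ln N}$.

**(G2)** If $|w_s-w_t|\ge|w'_s-w'_t|$ for all $s,t$ in a finite set, then $\mathbb E\max_s\langle w_s,\xi\rangle\ge\mathbb E\max_s\langle w'_s,\xi\rangle$.

**(G3)** The law of $\xi$ conditioned on a set of probability $q>0$ can be coupled with the law of $\xi$ at mean squared distance at most $2\ln(1/q)$.

**(G4)** With probability at least $1-2e^{-t}$, one has $\big||\xi|^2-k\big|\le2\sqrt{kt}+2t$.

## 3. Estimating the Error

For a seminorm $p$ on $\mathbb R^m$ define the *sample error* and the *approximation error*

$$\mathcal S(p)=\mathbb E\,p(\sigma\xi),\qquad\mathcal A(p)=\max_{f\in\mathcal H}\big(\|f\|-p(f[\mathbf x])\big).$$

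Both are nonnegative, and $E(p)=\mathcal S(p)+\mathcal A(p)$.

**Theorem 2.** *For every $p$ there is a convex regularizer with the following property. For $\gamma=2/m$ and each $f_\rho\in\mathcal H$, all minimizers of* (1) *lie in $\mathcal H$ and satisfy $\|f_{\gamma,\mathbf z}-f_\rho\|\le Z$, where*

$$\mathbb EZ\le2E(p),\qquad\mathbb EZ^2\le11E(p)^2,$$

*and, with confidence $1-\delta$,*

$$Z\le2E(p)+2\mathcal S(p)\sqrt{\pi\ln(1/\delta)}.$$

The plan is to make the residual of least squares as small as the noise in the seminorm $p$, although (1) sees only its Euclidean norm. This must be done without leaving $\Theta$.

**Proposition 1.** *For every $p$ there is $u\in\mathcal P$ such that, for all $\theta\in\Theta$,*

$$\mathbb E\,p\big(\theta+\xi-u(\theta+\xi)\big)\le\mathbb E\,p(\xi).$$

*Proof of Theorem 2.* Take $u$ from Proposition 1 and its regularizer from Theorem 1. Since $(f_{\gamma,\mathbf z}-f_\rho)/2\in\mathcal H$,

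$$\|f_{\gamma,\mathbf z}-f_\rho\|\le2\mathcal A(p)+p(u(\mathbf y)-f_\rho[\mathbf x])\le2\mathcal A(p)+p(\xi)+p(\mathbf y-u(\mathbf y)).$$

Call the last expression $Z$. Proposition 1 gives $\mathbb EZ\le2E(p)$.

If $\langle a,\cdot\rangle\le p$, then $\mathcal S(p)\ge\mathbb E|\langle a,\xi\rangle|=\sqrt{2/\pi}\,|a|$. Hence $p$ is $\sqrt{\pi/2}\,\mathcal S(p)$-Lipschitz, and $Z$ is a $\sqrt{2\pi}\,\mathcal S(p)$-Lipschitz function of $\xi$. The other two bounds follow from (G1). □

We prove Proposition 1 first for a random $\theta$. Fix a finitely supported probability measure $\nu$ on $\Theta$ and $\varepsilon>0$. Let $n_t$ be the density of $N(0,t\,\mathrm{Id})$. If $\theta\sim\nu$ is independent of $\xi$, then $\theta+\xi$ has density $n_1e^B$, where

$$B(y)=\ln\int e^{\langle\theta,y\rangle-|\theta|^2/2}\,d\nu(\theta).$$

Let $h(v)=\max_{\theta\in\Theta}\langle\theta,v\rangle$. Call $F:\mathbb R^m\to\mathbb R$ *admissible* if it is convex and

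$$F(y+v)-F(y)\le h(v)\quad\text{for all }y,v.\tag{2}$$

The function $B$ is admissible. For admissible $F$ define

$$F^\sharp(y)=-\varepsilon\ln\mathbb E\exp\Big(-\frac{F(y+\sqrt\varepsilon\,\xi)}{\varepsilon}\Big),$$

$$F^\flat(g)=\varepsilon\ln\mathbb E\exp\Big[\Big(\frac{F^\sharp}{\varepsilon}+B\Big)\Big(\frac g{1+\varepsilon}+\sqrt{\frac\varepsilon{1+\varepsilon}}\,\xi\Big)\Big].$$

The expectations are finite because (2) makes $F$ Lipschitz.

**Lemma 1.** *If $F$ is admissible, so are $F^\sharp$ and $F^\flat$. For some admissible $F$, the difference $F^\flat-F$ is constant.*

*Proof.* Marginals of log-concave functions are log-concave [**17**], so $F^\sharp$ is convex. Using (2) inside the expectation shows that $F^\sharp$ satisfies (2). Next, $F^\flat$ is convex by Hölder's inequality, and

$$F^\flat(g+v)-F^\flat(g)\le\varepsilon\Big(\frac1\varepsilon+1\Big)h\Big(\frac v{1+\varepsilon}\Big)=h(v).$$

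The admissible functions vanishing at $0$ have a common Lipschitz constant. They form a nonempty convex set, compact for locally uniform convergence. The map $F\mapsto F^\flat-F^\flat(0)$ sends this set to itself, and it is continuous by dominated convergence and equicontinuity. The Schauder–Tychonoff theorem gives a fixed point. □

**Lemma 2.** *Let $Y=\theta+\xi$ with $\theta\sim\nu$ independent of $\xi$. There are $u\in\mathcal P$ and a vector $G\sim N(0,(1+\varepsilon)\mathrm{Id})$, jointly distributed with $Y$, such that*

$$Y-u(Y)=\mathbb E[G\mid Y].$$

*Proof.* Take $F$ with $F^\flat-F$ constant. Given $Y=y$, draw $G$ from the density

$$g\mapsto n_\varepsilon(g-y)\,e^{(F^\sharp(y)-F(g))/\varepsilon},$$

which has integral one by the definition of $F^\sharp$. Since

$$n_1(y)\,n_\varepsilon(g-y)=n_{1+\varepsilon}(g)\,n_{\varepsilon/(1+\varepsilon)}\Big(y-\frac g{1+\varepsilon}\Big),$$

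the density of $G$ is $n_{1+\varepsilon}\,e^{(F^\flat-F)/\varepsilon}$. The second factor is constant, so it equals one.

For a constant $C$ we have

$$\tfrac12|y|^2-F^\sharp(y)=C+\varepsilon\ln\int\exp\Big(\frac{\langle y,g\rangle-|g|^2/2-F(g)}\varepsilon\Big)dg.$$

This function is smooth and convex, and its gradient is $\mathbb E[G\mid Y=y]$. Put $u=\nabla F^\sharp$. By Lemma 1, $F^\sharp$ is convex and $\langle u(y),v\rangle\le h(v)$ for all $v$. Thus $u(y)\in\Theta$ and $u\in\mathcal P$. □

*Proof of Proposition 1.* Let $r(u,\theta)$ be the left-hand side of the claimed inequality. It is convex and continuous in $u\in\mathcal P$. Lemma 2 and Jensen's inequality give

$$\min_{u\in\mathcal P}\int r(u,\theta)\,d\nu(\theta)\le\mathbb E\,p(G)=\sqrt{1+\varepsilon}\;\mathbb E\,p(\xi).$$

Let $\varepsilon\to0$. Since $\nu$ is arbitrary, the minimax theorem shows that any finitely many of the closed sets $\{u\in\mathcal P\mid r(u,\theta)\le\mathbb E\,p(\xi)\}$, $\theta\in\Theta$, have a common point. By compactness they all do. □

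## 4. Estimating the Minimax Error

We now compare $E^*=\inf_pE(p)$ with $R^*$. Call a random element $f$ of $\mathcal H$ *dominated* if its law is symmetric and

$$\mathbb E\,\varphi(f[\mathbf x])\le\mathbb E\,\varphi(\sigma\xi)\tag{3}$$

for every even convex Lipschitz function $\varphi$. By monotone approximation and symmetry, (3) then holds for all convex $\varphi:\mathbb R^m\to\mathbb R$. Put

$$\omega=\sup\{\mathbb E\|f\|\mid f\text{ is dominated}\}.$$

**Lemma 3.** $E^*\le6\omega$.

*Proof.* Consider

$$\int\big(\|f\|-\varphi(f[\mathbf x])\big)\,d\mu(f)+\mathbb E\,\varphi(\xi),$$

where $\mu$ ranges over the weakly compact set of symmetric probability measures on $\mathcal H$, and $\varphi$ over the cone of even convex Lipschitz functions. The infimum over $\varphi$ is $\int\|f\|\,d\mu$ if $\mu$ satisfies (3), and is $-\infty$ otherwise.

Fix $\omega'>\omega$. The minimax theorem gives a $\varphi$ which, after addition of a constant, satisfies

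$$\mathbb E\,\varphi(\xi)\le\omega',\qquad\|f\|\le\varphi(f[\mathbf x])\quad(f\in\mathcal H).$$

In particular $0\le\varphi(0)=\min\varphi\le\omega'$. Hence the gauge $q$ of $\{\varphi\le2\omega'\}$ is a seminorm. If $q(v)>1$, then $\varphi(v/q(v))=2\omega'$, and convexity gives $\varphi(v)\ge\omega'q(v)$. So $q\le1+\varphi/\omega'$ and $\mathbb E\,q(\xi)\le2$.

For $f\in\mathcal H$, the function $f/\max\{1,q(f[\mathbf x])\}$ lies in $\mathcal H$, and $\varphi$ is at most $2\omega'$ at its vector of values. Therefore $\|f\|\le2\omega'\max\{1,q(f[\mathbf x])\}$. The seminorm $p=2\omega'q$ thus has $\mathcal A(p)\le2\omega'$ and $\mathcal S(p)\le4\omega'$. □

A dominated prior need not be hard to estimate. We will show that whatever can be estimated from it forms a new prior with a quarter of the energy, and we iterate until two points suffice.

**Lemma 4.** *For all $f\in\mathcal H$, $\|f\|\le3.2\,R^*\max\{1,|f[\mathbf x]|\}$.*

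*Proof.* By scaling we may assume $|f[\mathbf x]|\le1$. Let $n_\pm$ be the densities of $\pm f[\mathbf x]+\xi$. Since $\|T-f\|+\|T+f\|\ge2\|f\|$, the average of the expected errors of any estimator $T$ at $f$ and $-f$ is at least

$$\|f\|\int\min\{n_+,n_-\}\ge2\operatorname{Prob}\{\xi_1>1\}\,\|f\|\ge\|f\|/3.2.\qquad\square$$

Call a random vector $\theta$ *sub-Gaussian* if $\mathbb Ee^{\langle a,\theta\rangle}\le e^{|a|^2/2}$ for all $a\in\mathbb R^m$.

**Lemma 5.** *Let $f$ be a random element of $\mathcal H$ with $f[\mathbf x]$ sub-Gaussian. There is another such element $f'$ with*

$$\mathbb E|f'[\mathbf x]|^2\le\tfrac14\mathbb E|f[\mathbf x]|^2,\qquad\mathbb E\|f\|\le\mathbb E\|f'\|+4R^*.$$

*If $\|\ \|$ comes from a semi-inner product, then also $\mathbb E\|f\|^2\le\mathbb E\|f'\|^2+4(R_2^*)^2$.*

*Proof.* Let $\theta=f[\mathbf x]$ and $Y=\theta/2+\xi$, with $\xi$ independent of $f$. Put $f'=\mathbb E[f\mid Y]$. Then $f'\in\mathcal H$, and $\theta'=f'[\mathbf x]$ is sub-Gaussian by Jensen's inequality.

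Let $D(Y)$ be the relative entropy of the conditional law of $\theta$ given $Y$ with respect to the law of $\theta$. The variational formula for relative entropy gives

$$D(Y)\ge\sup_a\big(\langle a,\theta'\rangle-\ln\mathbb Ee^{\langle a,\theta\rangle}\big)\ge\tfrac12|\theta'|^2.$$

Now $\mathbb ED(Y)$ is the mutual information of $\theta$ and $Y$. It is at most the mean relative entropy of $N(\theta/2,\mathrm{Id})$ with respect to $N(0,\mathrm{Id})$, which is $\mathbb E|\theta|^2/8$. This proves the first inequality.

For any estimator $T$, Jensen's inequality gives $\mathbb E\|f'-2T(Y)\|\le\mathbb E\|f-2T(Y)\|$. Hence

$$\mathbb E\|f-f'\|\le4\,\mathbb E\|f/2-T(Y)\|.$$

Since $Y$ is a noisy observation of $f/2\in\mathcal H$, the second inequality follows. In the Hilbert case, orthogonality gives

$$\mathbb E\|f\|^2-\mathbb E\|f'\|^2=\mathbb E\|f-f'\|^2\le4\,\mathbb E\|f/2-T(Y)\|^2.\qquad\square$$

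Let

$$d=\min\Big\{m,\ 1+\max_{f\in\mathcal H}|f[\mathbf x]|^2/\sigma^2\Big\}.$$

If $f_0$ is dominated, then $f_0[\mathbf x]$ is sub-Gaussian and $\mathbb E|f_0[\mathbf x]|^2\le d$. After $k=\lceil\frac12\log_2d\rceil$ applications of Lemma 5 we reach $f_k$ with $\mathbb E|f_k[\mathbf x]|^2\le1$.

Lemma 4, with $\max\{1,t\}\le1+t^2/4$ and $\max\{1,t^2\}\le1+t^2$, gives $\mathbb E\|f_k\|\le4R^*$ and $\mathbb E\|f_k\|^2\le21(R^*)^2$. Consequently $\omega\le(4k+4)R^*$, and in the Hilbert case $\omega^2\le(4k+21)(R_2^*)^2$. With Lemma 3, this proves the following.

**Theorem 3.** *One has $E^*\le12(4+\log_2d)R^*$. If $\|\ \|$ comes from a semi-inner product, then $E^*\le6\sqrt{25+2\log_2d}\;R_2^*$.* □

## 5. Choosing the Optimal Regularizer

A nearly minimizing $p$ gives, through Theorem 2, a regularizer within a logarithm of $R^*$. We now show that in general no other choice does much better.

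**Theorem 4.** *Let $L$ be a sufficiently large integer, let $m\ge5L^{30(L+1)}$, and let $x_1,\dots,x_m$ be distinct. There are $\mathcal H$ and $\|\ \|$ with $R^*\le8$ such that every convex regularizer, with every $\gamma>0$, has worst-case expected error at least $L/4$.*

We construct a set $\Theta$ and a seminorm $\|\ \|$ in $\mathbb R^m$. They are transferred to $\mathcal C(X)$ by choosing continuous functions $b_i$ with $b_i(x_j)=\delta_{ij}$, and setting $\mathcal H=\{\sum\theta_ib_i\mid\theta\in\Theta\}$ and $\|f\|=\|f[\mathbf x]\|$.

The obstruction is the next lemma. A $1$-Lipschitz map which removes the noise in some direction must also shrink a large signal in that direction.

**Lemma 6.** *Let $a>0$ and let $W\subset\mathbb R^m$ have at most $e^a$ elements. Put*

$$\Theta=a\operatorname{conv}(W\cup-W),\qquad\|v\|=\max_{w\in W}|\langle w,v\rangle|.\tag{4}$$

*Then every $1$-Lipschitz map $u:\mathbb R^m\to\mathbb R^m$ satisfies*

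$$\sup_{\theta\in\Theta}\mathbb E\|u(\theta+\xi)-\theta\|\ge\tfrac12\Big(\mathbb E\max_{w\in W}\langle w,\xi\rangle-1\Big).$$

*Proof.* Call the left-hand side $R$, and let $w\in W$ maximize $\langle w,\xi\rangle$. Apply (G3) conditionally on each value of $w$. This gives a standard normal $\xi'$, independent of $w$, with $\mathbb E|\xi-\xi'|^2\le2a$, because the entropy of $w$ is at most $a$.

Let $N=\mathrm{Id}-u$ and $\Delta=N(aw+\xi')-N(\xi)$. The Lipschitz condition says that $\langle\Delta,aw+\xi'-\xi\rangle\ge\frac12|\Delta|^2$. Therefore $a\langle\Delta,w\rangle\ge-\frac12|\xi-\xi'|^2$ and $\mathbb E\langle\Delta,w\rangle\ge-1$. On the other hand,

$$\Delta=\xi'-\xi-\big(u(aw+\xi')-aw\big)+u(\xi).$$

By the independence of $\xi'$ and $w$, this gives $\mathbb E\langle\Delta,w\rangle\le-\mathbb E\langle\xi,w\rangle+2R$. □

We build $W$ from a tree. Put

$$k_j=L^{5(j+1)}\quad(0\le j\le L),\qquad a=k_L,\qquad\eta=a^{-2}.$$

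A *path* is a sequence $s=(s_1,\dots,s_L)$ with $s_j\in\{-1,1\}^{k_j}$. Its *node of level $j$*, for $1\le j\le L$, is $s^j=(s_1,\dots,s_{j-1})$. For large $L$ there are at most $e^{k_{j-1}}$ nodes of level $j$, at most $e^a$ nodes in all, and at most $e^a$ paths. Also $\sum_{j=1}^Lk_j^{-1/2}\le1$.

Choose unit vectors $z_v\in\mathbb R^n$, $n=5a^5$, one for each node $v$, with $|\langle z_v,z_{v'}\rangle|\le\eta$ for $v\ne v'$. Normalized random sign vectors will do, since by Hoeffding's inequality they fail with probability at most $e^{2a}e^{-n\eta^2/2}<1$.

For $v$ of level $j$, regard $\mathbb R^{k_j}$ as a subspace of $\mathbb R^a$ and define the isometry

$$U_v:\mathbb R^{k_j}\to\mathbb R^n\otimes\mathbb R^a\subset\mathbb R^m,\qquad U_vb=z_v\otimes b.$$

For $v\ne v'$ the operator norm of $U_v^{\mathrm T}U_{v'}$ is at most $\eta$. Let $W$ consist of the vectors

$$w_s=\sum_{j=1}^L\frac{U_{s^j}s_j}{k_j},$$

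and define $\Theta$ and $\|\ \|$ by (4). Note that $|w_s|\le1$.

**Lemma 7.** $\mathbb E\max_s\langle w_s,\xi\rangle\ge L/\sqrt\pi$.

*Proof.* Let $w'_s$ be defined like $w_s$, in a larger space, using isometries with mutually orthogonal ranges. A difference $w_s-w_t$ involves at most $2L$ nodes, so

$$|w_s-w_t|^2\ge(1-2L\eta)|w'_s-w'_t|^2\ge\tfrac12|w'_s-w'_t|^2.$$

In the orthogonal model the noise vectors at distinct nodes are independent. Choosing $s_j$ successively as the sign vector of the noise at $s^j$ gains $\sqrt{2/\pi}$ per level in expectation. Now apply (G2). □

**Lemma 8.** *For these $\Theta$ and $\|\ \|$, one has $R^*\le8$.*

*Proof.* For a node $v$ of level $j$ put $y_v=U_v^{\mathrm T}\mathbf y$ and $\tau_j=k_j/L^2$. Say that $v$ is *kept* if $|y_v|^2\ge k_j+\tau_j$, and let

$$T=\sum_{v\text{ kept}}U_vy_v.$$

The estimator returns $T$ if $\|T\|\le2a$, and $0$ otherwise. Since $\|\theta\|\le a$ on $\Theta$, its error is at most $\min\{\|T-\theta\|,3a\}$.

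Fix $\theta\in\Theta$ and write $\theta=\sum_vU_v\theta_v$ with $\sum_v|\theta_v|\le a$. Then

$$y_v=\mu_v+\xi_v,\qquad\mu_v=\theta_v+c_v,\qquad|c_v|\le\eta a\le1,$$

where $c_v$ is deterministic and $\xi_v=U_v^{\mathrm T}\xi$ is standard normal. The deterministic set $\Lambda=\{v\mid|\theta_v|\ge1\}$ has at most $a$ elements.

Take $t=2k_{j-1}=2k_j/L^5$. By (G4) and (G1), with probability at least $1-4e^{-t}$,

$$\big||y_v|^2-k_j-|\mu_v|^2\big|\le2\sqrt{k_jt}+2t+2|\mu_v|\sqrt{2t}\le\tfrac12|\mu_v|^2+\tfrac14\tau_j,\tag{5}$$

the last inequality holding for large $L$. Thus (5) holds for all nodes outside an event of probability $4Le^{-L^5}$. That event contributes at most $12aLe^{-L^5}\le1$ to the expected error.

Assume (5) for all nodes. A kept node has $|\mu_v|^2\ge\tau_j/2$ and so belongs to $\Lambda$. Any other node has $|\mu_v|^2\le5\tau_j/2$ and so $|\theta_v|\le2\sqrt{\tau_j}$.

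Write $T-\theta=\sum U_ve_v$, where $e_v=c_v+\xi_v$ if $v$ is kept and $e_v=-\theta_v$ otherwise. For every path $s$,

$$|\langle w_s,T-\theta\rangle|\le\sum_{j=1}^L\frac{|\langle s_j,e_{s^j}\rangle|}{k_j}+\eta\sum_v|e_v|.$$

We bound the right-hand side, uniformly in $s$, in five parts.

(a) The last sum is at most $\eta\big(a+\sum_{v\in\Lambda}(1+|\xi_v|)\big)$, whose mean is at most $\eta a(2+\sqrt a)\le1$.

(b) Each node of $s$ which is not kept contributes at most $2\sqrt{\tau_j/k_j}=2/L$. Their total is at most $2$.

(c) The vectors $c_v$ at the kept nodes of $s$ contribute at most $\sum_jk_j^{-1/2}\le1$.

(d) The noise at the deepest kept node of $s$ contributes at most $\max_{v\in\Lambda}|\xi_v|/\sqrt{k_{j(v)}}$, where $j(v)$ is the level of $v$. By (G1), this has mean at most $1+\sqrt{2\ln a/k_1}\le2$.

(e) At any earlier kept node $s^j$, the sequence $(s_1,\dots,s_j)$ is an initial segment of a member of $\Lambda$. Hence $\langle s_j,\xi_{s^j}\rangle/k_j$ belongs to a fixed list of at most $a$ centered normal variables of variance $1/k_j$. The sum over $j$ of the largest absolute values in these lists has mean at most $\sum_j\sqrt{2\ln(2a)/k_j}\le1$.

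The five parts add up to $7$, and the exceptional event adds $1$. □

*Proof of Theorem 4.* Lemma 8 bounds $R^*$. By Theorem 1(ii) and Lemmas 6 and 7, every convex regularizer has worst-case expected error at least $\frac12(L/\sqrt\pi-1)\ge L/4$. □

*Proof of the Main Result.* Part (i) is contained in Theorem 2. With a measurable choice of minimizer it gives $R^*\le2E^*$, and Theorem 3 gives the other inequality in (ii). If $R^*>0$, take $p$ with $E(p)\le12.5(4+\log_2m)R^*$. If $R^*=0$, Lemma 4 shows that $E(0)=0$.

For (iii), apply Theorem 4 with the largest $L$ such that $5L^{30(L+1)}\le m$. This $L$ is at least a constant times $\ln m/\ln\ln m$, and $R^*>0$ by Lemma 4. □

For the error studied in [**6**] we obtain the following.

**Corollary 1.** *There is an absolute constant $C$ such that, for every probability measure $\rho_X$ on $X$, every $\mathbf x$ and every $\mathcal H$, some convex regularizer satisfies*

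$$\sup_{f_\rho\in\mathcal H}\mathbb E\int_X(f_{\gamma,\mathbf z}-f_\rho)^2d\rho_X\le C\ln(2m)\,\inf_T\sup_{f_\rho\in\mathcal H}\mathbb E\int_X(T(\mathbf y)-f_\rho)^2d\rho_X.$$

*The same holds for every continuous Hilbert seminorm.*

*Proof.* Combine the bound on $\mathbb EZ^2$ in Theorem 2 with the second part of Theorem 3. □

## 6. Final Remarks

(1) Minimizing $E(p)$ is a bias–variance problem: enlarging $p$ increases $\mathcal S(p)$ and decreases $\mathcal A(p)$. The Main Result says that the best compromise describes the error of the best algorithm up to a logarithm.

The logarithm disappears from this description when the noise law is unknown. Allow any noise $\zeta$ with $\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\sigma\xi)$ for all convex $\varphi$. This includes the independent centered noise bounded by $M_\rho$ in [**6**], with $\sigma=\sqrt{\pi/2}\,M_\rho$. Minimizing $p(\mathbf y-f[\mathbf x])$ over $\mathcal H$, as in Ivanov's method of quasi-solutions [**10**], gives an error of at most $2\mathcal A(p)+2p(\zeta)$.

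Conversely, take independent copies $f,f'$ of a dominated element and let $\zeta=f'[\mathbf x]$. The observation is symmetric in $f$ and $f'$, so any estimator has mean error at least $\frac12\mathbb E\|f-f'\|\ge\frac12\mathbb E\|f\|$. By Lemma 3, the minimax error for this noise class lies between $E^*/12$ and $2E^*$.

(2) Sections 2–4 use only that $\mathcal C(X)$ is a separable Banach space and that $f\mapsto f[\mathbf x]$ is linear and continuous. They therefore apply to every linear inverse problem with $m$ Gaussian measurements, such as a discretized integral equation. The class may be a ball of any norm, provided it is compact in the ambient space, and the error may be measured in an $\mathcal L^q$ or Sobolev norm.

Several things are not proved here. For least squares we need Gaussian noise of known variance. We show that the regularizer exists but give no efficient way to compute it. Theorem 4 concerns parameters $\gamma$ that do not depend on $\mathbf y$. We do not know how to close the factor $\ln\ln m$, or whether Corollary 1 holds without its logarithm.

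(3) Earlier general optimality theorems restrict either the class or the norm.

For a linear functional and any convex class, Donoho [**7**] expresses the minimax error through a modulus of continuity. Our $\omega$ is a random version of that modulus. For ellipsoids and related classes, linear methods are optimal or nearly so [**16**], [**8**]. Juditsky and Nemirovski [**11**] extend this, with logarithmic factors, to indirect observations when the class and the dual unit ball of the error norm are described by quadratic or matrix-quadratic constraints. Their polyhedral estimates [**12**] minimize a designed seminorm of the residual and are the closest antecedent of the bound $E(p)$. They are shown to be nearly optimal for those classes and in some special cases.

When the error is measured in the norm of the data, Neykov [**15**] characterizes the minimax error of every convex class by local entropy, and Chatterjee [**5**] shows that least squares over the class itself can be far from opt
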